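# Dynamic Regret with Exact Subgradients in the Plane: The Minimax Exponent Is 1/25

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online convex optimization on a planar domain, where the losses drift under a variation budget $V$ and the learner observes one exact subgradient per round, at the point it plays. Over $T$ rounds, the minimax dynamic regret is $\Theta(V^{1/3}T^{2/3})$ with noisy gradients and $O(V)$ with full information. We prove that with exact subgradients it is $V^{24/25}T^{1/25}$, up to logarithmic factors. This holds for deterministic learners, and for randomized learners facing an adaptive adversary. The upper bound comes from a cutting-plane method that limits how far it moves beyond previously visited points. The lower bound hides steep walls in the loss and makes the learner move sideways while looking for them. For randomized learners facing an oblivious adversary we prove the weaker lower bound $\Omega(V^{32/33}T^{1/33})$. In all three models, exact subgradients are therefore polynomially worse than full information already in dimension two.

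## 1 Introduction

The variation budget of Besbes, Gur and Zeevi [4] is a standard model of optimization in a changing environment. A learner plays points $x_t$ against convex losses $f_t$ satisfying

$$\sum_{t=2}^T\sup_{x}|f_t(x)-f_{t-1}(x)|\le V, \tag{VB}$$

and competes with the minimizer of each loss. Two feedback models are well understood. With noisy gradients the minimax regret is $\Theta(V^{1/3}T^{2/3})$ [4]. If $f_t$ is revealed after each round, playing the previous minimizer has regret at most $1+2V$.

Between them lies the usual oracle of convex optimization, an exact subgradient. The lower bound of [4] needs noise and does not apply to it. Yang et al. [16, Table 1] list this case with no better upper bound than the noisy one.

In low dimension one might expect regret close to $V$, because a cutting-plane method locates a minimizer with logarithmically many queries. The difficulty is that the learner pays for its queries. A point just outside the explored region may lie on a steep wall of the loss. Moving quickly risks a large overshoot, while moving slowly lets the minimizer drift away. This leads to our central question:

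> *In the plane, is one exact subgradient per round as good as full information? If not, what is the minimax dynamic regret?*

**Contributions.** We answer the first question negatively. We answer the second for deterministic learners and for adaptive adversaries.

- **A deterministic upper bound.** On every planar domain, Algorithm 1 has regret $\widetilde O(V^{24/25}T^{1/25})$ (Theorem 1). It needs neither function values nor smoothness.
- **A matching lower bound.** An adaptive adversary forces regret $\widetilde\Omega(V^{24/25}T^{1/25})$ on every randomized learner, even one that sees function values (Theorem 2). Against a deterministic learner, a fixed loss sequence suffices.
- **A polynomial separation for oblivious adversaries.** An oblivious adversary forces regret $\Omega(V^{32/33}T^{1/33})$ on every randomized learner (Theorem 3). In this model our two bounds do not match.

**Related Work.** We discuss the closest results, then the techniques that we borrow.

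**Dynamic regret.** The closest works are [4] and [16]. Jadbabaie et al. [11] combine several variation measures. For smooth losses, Wan et al. [15] obtain $O(\sqrt{T(1+V)})$. Chen et al. [5] find dimension-dependent exponents under noisy feedback and weaker variation norms. Madden et al. [14] and Kamijima et al. [12] study tracking with exact gradients for smooth or composite objectives. For nonsmooth planar losses under (VB), we know of no published upper bound below $O(V^{1/3}T^{2/3})$ and no published lower bound above $\Omega(V)$.

**Techniques.** Our outer loop is the center-of-gravity method [13, 8]. Our local geometry resembles Dikin ellipsoids and Macbeath regions, and Lemma 1 is a planar covering bound of the kind in [7, 2]. Proposition 2 bounds total descent by the initial gap plus the variation. This telescoping argument is used for time-varying potential games by Anagnostides et al. [1] and Barakat et al. [3]. Lemma 3 adapts the graded density thresholds of Itai, Konheim and Rodeh [9].

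## 2 Problem Formulation: Tracking with Exact Subgradients

### 2.1 Online setting and adversary models

The domain $\mathcal X\subset\mathbb R^2$ is compact and convex, with nonempty interior and diameter at most $1$. In round $t$ the learner plays $x_t\in\mathcal X$, incurs $f_t(x_t)$ and observes $g_t(x_t)$.

**Assumption 1 (Losses).** For all $x,y\in\mathcal X$, we have $\|g_t(x)\|\le1$ and $f_t(y)\ge f_t(x)+\langle g_t(x),y-x\rangle$. In particular, $f_t$ is convex and $1$-Lipschitz.

**Assumption 2 (Budget).** Condition (VB) holds on every play of the game. The learner knows $T$ and $V\in[1,T]$.

An *oblivious* adversary fixes all pairs $(f_t,g_t)$ in advance. An *adaptive* adversary may choose $(f_t,g_t)$ after seeing $x_1,\dots,x_{t-1}$. Unlike [4], we do not require the minimizers to stay away from the boundary.

### 2.2 Regret framework

Define the *gap* $e_t=f_t-\min_{\mathcal X}f_t$, which takes values in $[0,1]$. The dynamic regret is
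$$\mathrm{Reg}_T=\sum_{t=1}^Te_t(x_t).$$
We write $\mathbb B$ for the unit disc. The notation $O(\cdot)$ hides absolute constants only.

## 3 Regret Guarantees

Fix a sufficiently large absolute constant $L_0$, and set
$$L=L_0+\lceil\log_2T\rceil,\qquad \omega=2^{-2L},\qquad r=L\lceil (T/V)^{1/25}\rceil,\qquad n=2Lr+2L+2.$$
Let $\varepsilon$ be the largest power of two that is at most $(V/T)^{24/25}/16$.

**Walks.** For $a,b\in\mathcal X$, the routine $\mathrm{Walk}(a,b)$ plays $a+s(b-a)$ for $s=1-(1+1/r)^{-j}$, $j=0,\dots,2Lr$, and then for $s=1$. A played point is *descending* if its subgradient $g$ satisfies $\langle g,b-a\rangle<0$.

- If all these points are descending, the walk *arrives*. Set $x^\circ=w=b$.
- Otherwise it *stops* at the first non-descending point $x^\circ$. If this is the first point played, set $w=a$. If not, play $2L$ bisection points in the last grid interval, keeping a descending left end and a non-descending right end. Let $w$ be the final left end.

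The walk then replays $w$ until it has used exactly $n$ rounds. It returns $w$ and the *cut* $\ell(x)=\langle g^\circ,x-x^\circ\rangle$, where $g^\circ$ is the subgradient seen at $x^\circ$.

**Anchors and the clock.** The algorithm is organized in *runs*. Each run has a *level* $\eta$, a power of two in $[\varepsilon,1/16]$, and consists of *steps*. Step $i$ appends an *anchor* $w_i\in\mathcal X$ and may store a cut $\ell_i$. It then updates a clock, which estimates the elapsed variation:
$$c_i=\max\Big\{c_{i-1}+\eta\mathbf 1_{\{i\text{ begins a run}\}},\ \max_{k<i}\big(c_k+\ell_k(w_i)\big),\ \max_{k<i}\big(c_k+\ell_i(w_k)\big)\Big\}.$$
Terms without a stored cut are omitted. A walk returns $\ell(w)\le0$, so every stored cut and every anchor satisfy
$$\ell_k(w_i)\le|c_i-c_k|. \tag{1}$$

**Windows.** The *scales* of level $\eta$ are the powers of two $\Lambda\in[16\eta,1]$. There are at most $L$ levels and at most $L$ scales. An $(\eta,\Lambda)$-*window* consists of the level-$\eta$ runs whose starting clock lies in one interval $[m\Lambda,(m+1)\Lambda)$, $m\in\mathbb Z$. Its cuts are those stored in its runs. Its anchors are those appended in its runs, together with the anchor from which each of its runs starts.

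For each scale, let $p_\Lambda$ be the centroid of the convex hull of the current window's anchors so far, taken within their affine hull. Define
$$\alpha_\Lambda=\frac{\eta}{L^3\Lambda},\qquad \Phi(x)=x+\sum_\Lambda\alpha_\Lambda(p_\Lambda-x).$$
The map $\Phi$ pulls a point slightly towards the explored region.

For the cuts of the current window, put $\sigma_k=5\Lambda-\ell_k$. At the current anchor $a=w_i$, define
$$D_\Lambda(a)=\mathrm{conv}\Big(\Lambda\mathbb B\cup\Big\{\pm\frac{\Lambda\nabla\ell_k}{\sigma_k(a)}\Big\}_k\Big),$$
$$U_\Lambda(x)=\max_{g\in L\cdot D_\Lambda(a)}\ \min_{k\le i}\big[\langle g,x-w_k\rangle+c_i-c_k\big],\qquad \theta_\Lambda=L^6\eta^{1/3}\Lambda^{2/3}.$$
The body $D_\Lambda(a)$ describes the slopes already seen near $a$. The value $U_\Lambda(x)$ bounds the height at $x$ of a wall that has such a slope and is consistent with the anchors. The function $U_\Lambda$ is continuous, and $U_\Lambda(a)\le0$.

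**Algorithm 1 (Cutting planes with capped exploration).** Start with any $w_0\in\mathcal X$, $c_0=0$ and $\eta=\varepsilon$. Repeat the following run.

1. Let $C$ be the current clock, and set
$$K=\{x\in\mathcal X:\ \ell_k(x)\le2(C-c_k+16\eta)\text{ for every stored cut}\}.$$
2. Perform *searches* until $5L$ have been made or $K$ has area zero. A search has four parts.
   - **(a)** Let $z$ be the centroid of $K$ and $w$ the current anchor. Form $\Phi$, keep it fixed for this search, and append $\Phi(w)$.
   - **(b)** Split the segment from $\Phi(w)$ to $\Phi(z)$ at the parameters $2^{-j}$ and $1-2^{-j}$, $1\le j\le2L$. Process the $4L$ pieces in order. On a piece starting at $a$, let $b$ be its first point with $U_\Lambda(b)\ge\theta_\Lambda$ for some $\Lambda$. In that case the walk is *capped at scale $\Lambda$*. If there is no such point, let $b$ be the end of the piece. Execute $\mathrm{Walk}(a,b)$ and append the returned point. Go on to the next piece only if the walk was uncapped and arrived.
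   - **(c)** If the last walk was capped and arrived, the run is *blocked* at that scale and ends. Otherwise that walk's cut $\ell$ is stored, in the same step as its point.
   - **(d)** If the clock exceeds $C+16\eta$, the run *overruns* and ends. Otherwise set $K\leftarrow K\cap\{\ell\le-\eta\}$.
3. The run *fails* if it is blocked or overruns. If it fails and $\eta<1/16$, double $\eta$. Otherwise set $\eta\leftarrow\max\{\varepsilon,\eta/2\}$.

> **Theorem 1 (Regret with exact subgradients).** Under Assumptions 1 and 2, against every adversary, Algorithm 1 satisfies
> $$\mathrm{Reg}_T=O\big(V^{24/25}T^{1/25}\log^{13}(2T)\big).$$

**Proof overview.** A walk pays the gap of its anchor for about $r$ rounds, plus an overshoot of about $\ell(b)/r$. Two planar facts control these costs.

First, because of $\Phi$, the searches of a window fall into about $(\Lambda/\eta)^{1/2}$ groups with a common local geometry. Second, a cap of relative depth $\beta$ has area about $\beta^{3/2}$, so each group blocks about $(\Lambda/\theta_\Lambda)^{3/2}$ runs. Our choice of $\theta_\Lambda$ makes the product affordable.

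Walls with a new slope are rare, and the Lipschitz condition also limits their number to about $\Lambda^{-1/2}$ per window. Together, these bounds make the heights $\ell(b)$ sum to $\widetilde O(\varepsilon^{-1/12}V)$. Balancing $rV$, $T\varepsilon$ and $\varepsilon^{-1/12}V/r$ gives the exponent $1/25$. The proof is in Appendix B.

## 4 Regret Lower Bounds

Both lower bounds use one fixed domain. They allow the learner to observe $f_t(x_t)$ as well as the subgradient.

> **Theorem 2 (Matching lower bound).** There are a domain $\mathcal X$ and a constant $c>0$ such that, for $1\le V\le2^{-25}T$ and every randomized learner, some adaptive adversary satisfying Assumptions 1 and 2 forces
> $$\mathbb E\,\mathrm{Reg}_T\ge c\,V^{24/25}T^{1/25}/\log^3(T/V).$$
> If the learner is deterministic, a fixed loss sequence forces the same bound.

> **Theorem 3 (Oblivious lower bound).** On the same domain, for $1\le V\le2^{-33}T$ and every randomized learner, some fixed loss sequence satisfying Assumptions 1 and 2 forces
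> $$\mathbb E\,\mathrm{Reg}_T\ge c\,V^{32/33}T^{1/33}.$$

**Proof idea.** We hide a steep wall, with random height and tilt, in each of many disjoint caps of the domain. Variation is measured in the supremum norm, so redrawing all the walls costs no more than redrawing one. A weak slope draws the learner into one cap at a time.

The safest way to locate a wall is to advance one sharp vertex of the explored hull in tiny increments. To prevent this, the loss contains a narrow valley that moves away from sharp vertices. The valley has to move only when the hull grows, and the hull can grow only by a bounded amount. The proofs are in Appendix C.

## 5 Conclusion and Future Work

In the worst case over planar domains, the minimax dynamic regret with exact subgradients is $\widetilde\Theta(V^{24/25}T^{1/25})$, both for deterministic learners and against adaptive adversaries. For randomized learners against oblivious adversaries, we have shown only that the exponent of $T/V$ lies between $1/33$ and $1/25$. Our algorithm needs to know $V$, and we have not optimized its logarithmic factors or its running time.

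## Appendix A: Preparatory Results for the Main Proofs

For a compact convex set $P\subset\mathbb R^2$, let $\mathrm{wid}_P(g)=\max_{x,y\in P}\langle g,x-y\rangle$. We use five standard facts.

- **(F1)** A half-plane bounded by a line through the centroid of a convex body contains at most $5/9$ of its area [8].
- **(F2)** If $p$ is the centroid of $P$ and $\sigma$ is affine, then $\sigma(p)\ge\min_P\sigma+\frac13\mathrm{wid}_P(\nabla\sigma)$ [6].
- **(F3)** A convex body has an affine image between $\mathbb B$ and $2\mathbb B$. If the body is symmetric about the origin, the map can be taken linear [10].
- **(F4)** For convex bodies $P\subset P'$ and $g\ne0$, we have $\mathrm{area}(P')/\mathrm{area}(P)\ge\frac12\mathrm{wid}_{P'}(g)/\mathrm{wid}_P(g)$. Indeed, for unit $g$, the area is between one half and one times the product of the width and the longest chord orthogonal to $g$.
- **(F5)** A positive affine function on $[0,1]$ varies by a factor of at most $2$ on $[2^{-j-1},2^{-j}]$, $j\ge1$, and on its mirror image. This holds because both $s$ and $1-s$ do.

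### A.1 Grouping points with comparable slack

**Lemma 1.** Let $P$ be a planar convex body, $Y\subset P$ and $h\in(0,1]$. Suppose finitely many affine functions $\sigma$ are positive on $Y$ and satisfy $\sigma\ge h\,\mathrm{wid}_P(\nabla\sigma)$ there. Then $Y$ splits into $O(h^{-1/2}\log(2/h))$ groups, on each of which every $\sigma$ varies by a factor of at most $18$.

*Proof.* By (F3), assume $\mathbb B\subset P\subset2\mathbb B$. Discard constant functions and normalize $\|\nabla\sigma\|=1$. Then $\delta(y)=\min_\sigma\sigma(y)\ge h$ on $Y$. The points with $\delta\ge1$ form one group, with ratio at most $5$.

Let $H<1$ be a power of two. A point with $H\le\delta(y)<2H$ lies in the convex set $K_H=\{x\in2\mathbb B:\delta(x)\ge H\}$, within distance $H$ of its boundary. This boundary has length at most $4\pi$ and total turning $2\pi$. Split it into $O(H^{-1/2})$ arcs whose length and interior turning are both at most $\sqrt H$. Each arc is within distance $H$ of its chord. If $K_H$ has empty interior, use $K_H$ itself as the only chord.

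By (F5), each chord splits into $O(\log(2/H))$ pieces on which every $\sigma$ varies by a factor of at most $2$. For the two end pieces, length at most $H$ suffices. Assign $y$ to a piece containing a point $y'$ with $\|y-y'\|\le2H$. Both $\sigma(y)$ and $\sigma(y')$ are at least $H$, so they are within a factor of $3$. Each group thus has ratio at most $18$. Summing over $H>h/2$ finishes the proof. ∎

### A.2 Counting protrusions

**Lemma 2.** Let $0<\theta\le A$. Suppose that $x_1,\dots,x_M\in\mathbb B$, that $c_1\le\dots\le c_M\le c_1+A$, and that $\|g_m\|\le A$ for all $m$. If
$$\langle g_m,x_m-x_k\rangle+c_m-c_k\ge\theta\qquad\text{for all }k<m,$$
then $M=O((A/\theta)^{3/2})$.

*Proof.* If $m>1$ and $\|g_m\|\le\theta/4$, then $c_m-c_{m-1}\ge\theta/2$. There are at most $1+2A/\theta$ indices with such a small $g_m$.

Classify the other indices by $\lambda/2<\|g_m\|\le\lambda$, where $\lambda=A2^{-j}\ge\theta/4$. For each class, split the range of the $c_m$ into $2^j$ intervals of length $\lambda$. Fix one interval, with left end $\bar c$, and put
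$$\beta=\theta/\lambda\le4,\qquad \rho_m=4+2(c_m-\bar c)/\lambda\in[4,6],\qquad \nu_m=g_m/\|g_m\|.$$
For $k<m$ in this class and interval, the hypothesis gives
$$\langle\nu_m,x_m\rangle+\rho_m\ge\langle\nu_m,x_k\rangle+\rho_k+\beta.$$
So the disc $x_m+\rho_m\mathbb B$ has an open cap of depth $\beta$ that misses all the earlier discs. These caps are disjoint, lie in $7\mathbb B$, and have area at least $2\beta^{3/2}$. Their total number is
$$O\Big(\sum_{j\ge0}2^j(A2^{-j}/\theta)^{3/2}\Big)=O\big((A/\theta)^{3/2}\big).\qquad∎$$

### A.3 Avoiding a changing density

**Lemma 3.** Let $J\ge1$ and $A>0$. Let $\Psi_1,\Psi_2,\dots$ be nonnegative functions on $\{0,\dots,2^J-1\}$, each of mean at most $A$. One can choose $l_t$ from $\Psi_1,\dots,\Psi_t$ so that $\Psi_t(l_t)\le2A$ and
$$\sum_t|l_{t+1}-l_t|\le\frac{2J^2}{A}\sum_t\|\Psi_{t+1}-\Psi_t\|_1.$$

*Proof.* Maintain dyadic intervals $I_0\supset\dots\supset I_J=\{l_t\}$ such that the mean on $I_j$ is at most $A(1+j/J)$. Initially, choose the half with the smaller mean at every depth. If a bound is violated, take the smallest violated depth $j\ge1$ and choose $I_j,\dots,I_J$ again in the same way.

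Whenever $I_j$ is chosen, its mean is at most $A(1+(j-1)/J)$. A violation at depth $j$ therefore needs $\ell_1$-variation at least $|I_j|A/J$ since $I_j$ was last chosen. It moves $l_t$ by at most $2|I_j|$. For a fixed depth these time intervals are disjoint. Sum over the $J$ depths. ∎

## Appendix B: Proof of Theorem 1

Set $f_0=f_1$, and keep the loss constant after round $T$ until the last run ends. Every run contains a walk, so the number $R$ of runs is at most $T/r+1$. Hence $R\varepsilon=O(V)$. Each run has $O(L^2)$ steps, so $\omega$ times the total number of steps is at most $1$. Also $\omega\le\varepsilon$.

Let $E_i$ be the gap function of the last round played by the end of step $i$, with $E_0=e_1$. Define
$$G_i=E_i(w_i),\qquad d_i=2\sum_{t\in\text{step }i}\sup|f_t-f_{t-1}|,\qquad u_i=|G_i-G_{i-1}|+4d_i+\omega.$$
The steps in part (a) use no rounds and have $d_i=0$. Any two of $E_{i-1}$, $E_i$ and the gap functions within step $i$ differ by at most $d_i$. Moreover, $\sum_id_i\le2V$.

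Put $u_0=0$, $u[k,i]=\sum_{m=k}^iu_m$ and $W=\sum_iu_i$. Let $c_\infty$ be the final clock value.

**Outline of the proof.** After two lemmas on a single search, Proposition 1 counts the costly searches in a window. Proposition 2 deduces that $W$ and $c_\infty$ are $O(V)$. Propositions 3 and 4 bound the anchor gaps and the overshoots.

### B.1 One walk and one search

**Lemma 4.** Suppose step $i$ executes $\mathrm{Walk}(a,b)$, which returns the cut $\ell$. Then $\ell(b)\ge0$, with equality if the walk arrives. If it stops, $\ell(b)\le\langle\nabla\ell,b-a\rangle$. With $\mu=\ell(b)/r+\omega$, we also have:

1. $G_i\le G_{i-1}+2d_i$;
2. $\ell\le E_i-G_i+3d_i+\omega$ on $\mathcal X$;
3. $-\mu\le\ell(w_i)\le0$, and the walk incurs regret at most $n(G_{i-1}+3d_i)+(2L+1)\mu$.

*Proof.* The statements about $\ell(b)$ follow from the choice of $x^\circ$. A point $x$ that is descending in round $t$ has $e_t(x)\le e_t(a)$. Since $w_i$ is descending or equals $a$, item 1 follows.

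Let $x^\circ$ be played in round $t$. If there is a bisection, its final right end is within $\omega$ of $w_i$. That end is non-descending, so in its own round its gap is at most that of $x^\circ$. Thus $G_i\le e_t(x^\circ)+2d_i+\omega$. This also holds without bisection, where $w_i=x^\circ$. Since $\ell\le e_t-e_t(x^\circ)$, item 2 follows.

Item 3 is immediate without bisection. Otherwise let $x^-$ be the grid point before $x^\circ$. A grid interval ending at $s$ has length $(1-s)/r$ or at most $\omega$, so $-\ell(x^-)\le\mu$. This bounds $\ell(w_i)$ and gives $e_t(x^\circ)\le e_t(x^-)+\mu$. By convexity, $x^\circ$ and the bisection points have gap at most $G_{i-1}+3d_i+\mu$. All other plays have gap at most $G_{i-1}+2d_i$. ∎

**Lemma 5.** Consider a search and a scale $\Lambda$.

1. Every earlier cut $\ell_k$ of the current window satisfies $\sigma_k\ge3\Lambda$ on the anchors that define $p_\Lambda$. On the search segment, $\sigma_k\ge\Lambda/2+\alpha_\Lambda\sigma_k(p_\Lambda)$.
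2. Each such $\sigma_k$ varies by a factor of at most $2$ on each piece. For each walk, $\langle g,b-a\rangle\le\Lambda$ for all $g\in D_\Lambda(a)$.
3. If the search does not end in failure, its cut satisfies $\ell(z)\ge-\eta$.

*Proof.* When the search begins, the clock is at most $C+16\eta$. All anchors and cuts of the current $\Lambda'$-window have clock above $C-\Lambda'$. By (1), $\ell_k\le2\Lambda$ on the anchors of its own window, including $w$, and $\ell_k(p_{\Lambda'})\le2\Lambda+2\Lambda'$. The definition of $K$ gives $\ell_k(z)\le4\Lambda$.

Let $\alpha=\sum_{\Lambda'}\alpha_{\Lambda'}\le L^{-3}$. For $x\in[w,z]$,
$$\sigma_k(\Phi(x))\ge(1-\alpha)\Lambda+\alpha_\Lambda\sigma_k(p_\Lambda)-2\sum_{\Lambda'}\alpha_{\Lambda'}\Lambda'.$$
The subtracted term is at most $2\eta/L^2$, which proves item 1.

The ratio in item 2 follows from (F5). On the two end pieces it follows from $\omega\le\Lambda/2$. Hence $|\sigma_k(b)-\sigma_k(a)|\le\sigma_k(a)$, which gives the bound for every generator of $D_\Lambda(a)$.

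For item 3, the last walk either stopped or arrived at $\Phi(z)$. In both cases $\ell(\Phi(z))\ge0$. The run has not overrun, so $\ell(p_\Lambda)\le2\Lambda$ for every scale. Thus $(1-\alpha)\ell(z)\ge-2\eta/L^2$. ∎

### B.2 Costly searches in a window

Suppose a walk at step $i$ stops, with cut $\ell_i$ and gradient $g$. Let $\Lambda^*$ be the smallest scale with $g\in L\cdot D_{\Lambda^*}(a)$. It exists because $D_1(a)\supset\mathbb B$. By (1), $\ell_i(b)\le\langle g,b-w_k\rangle+c_i-c_k$ for all $k<i$. The choice of $b$ then gives
$$\ell_i(b)\le U_{\Lambda^*}(b)+c_i-c_{i-1}\le\theta_{\Lambda^*}+c_i-c_{i-1}. \tag{2}$$

If $\Lambda^*>16\eta$, call the search a *surprise* at scale $\Lambda=\Lambda^*/2$. Lemmas 4 and 5, with $r\ge L$, give $-\ell_i(w_i)\le\Lambda^*+\omega\le3\Lambda$. At that scale, therefore,
$$g\notin L\cdot D_\Lambda(a),\qquad\sigma_i(w_i)\le8\Lambda. \tag{3}$$

**Proposition 1.** An $(\eta,\Lambda)$-window contains at most $O(L^5)\min\{(\Lambda/\eta)^{1/2},\Lambda^{-1/2}\}$ surprises at scale $\Lambda$. It contains at most $O(L^{-3})\Lambda/\eta$ runs blocked at scale $\Lambda$.

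*Proof.* **(i) Phases.** Number the searches of the window. Let $P_s$ be the hull that defines $p_\Lambda$ in search $s$, enlarged by adding $\Lambda\mathbb B$. These bodies increase, and $\lfloor\log_2\mathrm{area}(P_s)\rfloor$ takes $O(L)$ values.

Call $s$ *exceptional* if it is the last search, or if this value changes from $s$ to $s+1$. There are $O(L)$ exceptional searches. The others form $O(L)$ *phases*, one for each value.

Outside the last search, all clock values of the window lie in an interval of length $2\Lambda$. Indeed, each such search is followed either by a search of the same run or by another run of the window. From now on we ignore the last search and its cut. By (1), $\sigma_k\ge3\Lambda$ for every remaining cut at every remaining anchor, in either order of time.

Fix a phase. Let $P=P_{s+1}$ for its last search $s$, and write $\gamma=\mathrm{wid}_P$. By (F4), $\gamma\le4\,\mathrm{wid}_{P_s}$ throughout the phase. By (F2) and Lemma 5, on the segment of any search in the phase, every earlier cut satisfies
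$$\sigma_k\ge\alpha_\Lambda\gamma(\nabla\ell_k)/12. \tag{4}$$
Since $P$ has diameter at most $3$, it follows that $\gamma\le12\Lambda/\alpha_\Lambda$ on $D_\Lambda(a)$.

**(ii) Groups.** Put $h=\alpha_\Lambda/L$ and $\tilde\sigma_k=\sigma_k+h\gamma(\nabla\ell_k)$. Apply Lemma 1 to all the $\tilde\sigma_k$ and to the final anchors of the searches in the phase. Over all phases, this gives $O(L^4)(\Lambda/\eta)^{1/2}$ groups.

Fix a group and a point $y$ in it. Define
$$\Gamma_s=\mathrm{conv}\big(\Lambda\mathbb B\cup\{\pm\Lambda\nabla\ell_k/\tilde\sigma_k(y):\ \ell_k\text{ is a cut of the window before search }s\}\big).$$
These bodies increase with $s$ and lie between $\Lambda\mathbb B$ and $\mathbb B$.

Consider a search $s$ of the group, whose last walk starts at $a$. By (4), earlier cuts satisfy $\sigma_k\le\tilde\sigma_k\le2\sigma_k$ on its segment. The group ratio $18$ and Lemma 5(2) give $\sigma_k(a)/36\le\tilde\sigma_k(y)\le72\sigma_k(a)$. Hence
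$$\Gamma_s\subset36D_\Lambda(a),\qquad D_\Lambda(a)\subset72\Gamma_s. \tag{5}$$

**(iii) Surprises.** Suppose search $s$ is a surprise, with cut $\ell_i$ and gradient $g$. The body $\Gamma_{s+1}$ contains $\pm q$, where $q=\Lambda g/\tilde\sigma_i(y)$. By (3),
$$\tilde\sigma_i(y)\le18\big(8\Lambda+h\gamma(g)\big).$$
We claim that $q\notin4\Gamma_s$. Otherwise $q\in144D_\Lambda(a)$, and there are two cases.

- If $h\gamma(g)\le\Lambda$, then $g\in162\cdot144\,D_\Lambda(a)$. This contradicts (3) for large $L_0$.
- If $h\gamma(g)>\Lambda$, then $\gamma(q)\ge L\Lambda/(162\alpha_\Lambda)$. This contradicts $\gamma(q)\le144\cdot12\Lambda/\alpha_\Lambda$ for large $L_0$.

So some width of $\Gamma_s$ grows by a factor of at least $4$, and by (F4) its area at least doubles. Each group therefore has $O(L)$ surprises. This proves the first term of the minimum.

For the second term, apply Lemma 1 directly to the $\sigma_k$, with $P=\mathcal X$ and $h=\Lambda$, and without phases. This gives $O(L\Lambda^{-1/2})$ groups. With $\tilde\sigma_k=\sigma_k$, both (5) and the first case above apply unchanged. Again each group has $O(L)$ surprises.

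**(iv) Blocked runs.** By Lemma 5(2), $U_\Lambda(b)\le L\Lambda$. Blocking at this scale is thus impossible unless $\theta_\Lambda\le L\Lambda$, which we now assume.

Use the groups of (ii), and let $\Gamma$ be the largest of a group's bodies $\Gamma_s$. Every $x$ in the group satisfies $|\langle g,x-y\rangle|\le17\Lambda$ for all $g\in\Gamma$. If a search of the group is blocked at step $i$, then $w_i=b$. By (5), some $g\in72L\Gamma$ satisfies
$$\langle g,w_i-w_k\rangle+c_i-c_k\ge\theta_\Lambda\qquad\text{for all }k<i.$$
By (F3), change coordinates linearly so that $17\Lambda\mathbb B\subset\Gamma\subset34\Lambda\mathbb B$, and transform points dually. Then $w_i-y\in\mathbb B$. Lemma 2 with $A=O(L\Lambda)$ allows $O((L\Lambda/\theta_\Lambda)^{3/2})$ blocked runs per group. Including the exceptional searches, the total is
$$O(L^4)(\Lambda/\eta)^{1/2}(L\Lambda/\theta_\Lambda)^{3/2}=O(L^{-7/2})\Lambda/\eta.\qquad∎$$

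### B.3 The clock is bounded by the budget

**Proposition 2.** $W=O(V)$ and $c_\infty=O(V)$.

*Proof.* Since $G_i\in[0,1]$, telescoping gives
$$\sum_i|G_i-G_{i-1}|\le1+2\sum_i(G_i-G_{i-1})_+.$$
By Lemma 4, walks contribute at most $4V$ to the last sum. For a step in part (a), convexity gives
$$G_i-G_{i-1}\le\sum_\Lambda\alpha_\Lambda\big(E_{i-1}(p_\Lambda)-G_{i-1}\big).$$

Fix $\Lambda$ and an interval $I=[m\Lambda,(m+1)\Lambda)$. Let $u(I)$ be the sum of the $u_i$ over all runs that start in $I$. For every anchor $w_k$ defining $p_\Lambda$ in such a run,
$$E_{i-1}(w_k)-G_{i-1}\le u[k+1,i-1]\le u(I).$$
Each run advances the clock by at least its level. So the runs that start in $I$ and have $\Lambda$ as a scale have total level at most $2\Lambda$. Their searches have total weight $\sum\alpha_\Lambda\le10/L^2$.

Summing over $I$ and $\Lambda$, the steps in part (a) contribute at most $10W/L$. Thus $W\le O(V)+20W/L$, and $W=O(V)$.

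For $k<i$, Lemma 4(2) bounds both $\ell_k(w_i)$ and $\ell_i(w_k)$ by $u[k,i]$. Let $S_i$ be the sum of the levels of the runs begun by step $i$. Induction on the clock update gives $c_i\le S_i+2u[1,i-1]+u_i$. Hence $c_\infty\le S+2W$, where $S$ is the sum of the levels of all runs.

The level rule gives $S\le R\varepsilon+S/2+2S_{\rm fail}$, where $S_{\rm fail}$ sums over failed runs. Runs that overrun contribute at most $c_\infty/16$ to $S_{\rm fail}$. There are at most $(c_\infty+1)/\Lambda$ windows for each pair $(\eta,\Lambda)$. By Proposition 1, blocked runs contribute $O(1/L)(c_\infty+1)$, which is at most $(c_\infty+1)/16$ for large $L_0$. Therefore
$$c_\infty\le2R\varepsilon+\tfrac12c_\infty+\tfrac14+2W,$$
and $c_\infty=O(V)$. ∎

### B.4 Gaps of the anchors

Old cuts may exclude the current minimizer from $K$. The next proof shows that this has a small total cost.

**Proposition 3.** $\sum_iG_i=O(L^4V)$.

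*Proof.* Consider a run that does not fail, with initial set $K_0$ and last step $i$. By (1), $K_0$ contains a neighborhood in $\mathcal X$ of the starting anchor, so it has positive area. By Lemma 5(3) and (F1), the final area is at most $(5/9)^{5L}\mathrm{area}(K_0)<\omega^2\mathrm{area}(K_0)$. A cut with zero gradient empties $K$, so it causes no exception.

For any $y\in K_0$, some point of $y+\omega(K_0-y)$ was therefore removed. Thus some cut $\ell_m$ of the run satisfies
$$\ell_m(y)\ge-\eta-\omega\ge-2\eta. \tag{6}$$

Let $x^*$ minimize $E_i$. Lemma 4(2) gives
$$\ell_k(x^*)\le u[k,i]-G_k\qquad(k\le i). \tag{7}$$
Put $b_k=(C-c_k)_++16\eta$, which is nonincreasing in $k$, and define
$$\chi=1+\sum_{k\le i}u_k/b_k,\qquad y=w_i+(x^*-w_i)/\chi.$$
Every cut stored before the run has $\ell_k(w_i)\le b_k$ and $\ell_k(x^*)\le\chi b_k$. Hence $y\in K_0$.

The cut in (6) has $\ell_m(w_i)\le16\eta$, so
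$$\ell_m(x^*)=\chi\ell_m(y)-(\chi-1)\ell_m(w_i)\ge-18\chi\eta.$$
By (7), the run contains a step $m$ with $G_m\le u[m,i]+18\chi\eta$.

We now sum $\chi\eta$ over these runs. Fix a step $k$, and let $\eta_1,\eta_2,\dots$ be the levels of the runs after the one containing it. In the $j$-th of them, $b_k\ge\eta_1+\dots+\eta_j$. So the total coefficient of $u_k$ is at most
$$1+\sum_j\frac{\eta_j}{\eta_1+\dots+\eta_j}=O(L).$$
It follows that $\sum\chi\eta\le c_\infty+O(L)W=O(LV)$.

Call a run *good* if it does not fail or has level $1/16$. In the second case all its gaps are at most $16\eta$. We can thus select one step in each good run so that the selected gaps sum to $O(LV)$.

Any $L$ consecutive runs include a good one. After the first $L$ runs, every step is therefore within $O(L^3)$ steps of a selected step. The two gaps differ by at most the sum of the $u_k$ between them. Hence $\sum_iG_i=O(L^3)(1+LV+W)$. ∎

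### B.5 Overshoots and conclusion

**Proposition 4.** The sum of $\ell(b)$ over all walks is $O(L^{13}\varepsilon^{-1/12}V)$.

*Proof.* Only walks that stop contribute, and a search has at most one. Apply (2). The clock increments sum to $O(V)$. The thresholds of searches with $\Lambda^*=16\eta$ sum to $O(L^7)S=O(L^7V)$.

For surprises, use
$$\min\{(\Lambda/\eta)^{1/2},\Lambda^{-1/2}\}\le(\Lambda/\eta)^{5/12}\Lambda^{-1/12}=\Lambda^{1/3}\eta^{-5/12}.$$
By Proposition 1, each pair $(\eta,\Lambda)$ contributes at most
$$\frac{c_\infty+1}{\Lambda}\cdot O(L^5)\Lambda^{1/3}\eta^{-5/12}\cdot\theta_{2\Lambda}=O(L^{11}\eta^{-1/12}V).$$
There are at most $L^2$ pairs, and $\eta\ge\varepsilon$. ∎

**End of the proof of Theorem 1.** Lemma 4(3) and Propositions 3 and 4 give
$$\mathrm{Reg}_T=O(nL^4V)+O\big(L^{14}\varepsilon^{-1/12}V/r\big)+O(L).$$
We have $n=O(L^2(T/V)^{1/25})$, $r\ge L(T/V)^{1/25}$ and $\varepsilon^{-1/12}=O((T/V)^{2/25})$. The bound is therefore $O(L^{13}V(T/V)^{1/25})$. The argument holds for every realized loss sequence, so it covers adaptive adversaries. ∎

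## Appendix C: Proofs of Theorems 2 and 3

Notation in this appendix is independent of Section 3 and Appendix B.

### Step 1. Construction of the instance

Take $\mathcal X=\{(y_1,y_2):y_1^2\le y_2\le1\}$, which has diameter $2$. Our subgradients will have norm at most $1/2$. Shrinking the domain by a factor of $2$ then gives the normalization of Section 2.

Fix integers $N\ge F\ge4$ and $k\ge1$, and let $0<\epsilon\le N^{-4}/160$. For $0\le i<N$, define the affine functions
$$a_i=4(Ny_1-i),\qquad \xi_i=1-16N^2(y_2-y_1^2)-a_i^2=1-16N^2y_2+32Niy_1-16i^2.$$
On $\mathcal X$ we have $\xi_i\le1-a_i^2$. On the *cap* $\mathcal C_i=\{x\in\mathcal X:\xi_i>0\}$ we have $|a_i|<1$, and $|a_j|>3$ for $j\ne i$. In particular, the caps are disjoint.

Time is divided into *cycles*, each consisting of $N$ *stages* of $k$ rounds. After the last complete cycle the loss stays constant. At the start of each cycle, draw independently and uniformly
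$$s_i\in\Theta=[-\tfrac18,\tfrac18],\qquad b_i\in[\tfrac14,\tfrac12].$$
Put $\zeta_i=\xi_i-s_ia_i$. In a round $t$ of stage $i$, the loss is
$$f_t=\epsilon(1-\xi_i)+\epsilon F|a_i-v_t|+\epsilon N^2\sum_j(\zeta_j-b_j)_+.$$
We call the last terms *walls*. The *valley position* $v_t\in[0,\frac12]$ will depend only on $t$ and the learner's earlier plays. The oracle adds the gradients of the terms, using zero at a kink.

Outside $\mathcal C_j$ we have $\zeta_j\le\min\{0,1-a_j^2\}+|a_j|/8\le1/8$. So at most one wall is active at any point, and its value is at most $\epsilon N^2$. Since $\|\nabla\xi_i\|\le36N^2$ and $\|\nabla a_i\|=4N$, all subgradients have norm at most $80\epsilon N^4\le1/2$.

### Step 2. Variation and gap

We have $|\xi_{i+1}-\xi_i|\le64N$ and $|a_{i+1}-a_i|=4$. Changing the stage thus costs $O(\epsilon N)$ variation. Starting a new cycle costs $O(\epsilon N^2)$. If the valley travels at most $Q$ in each stage, the variation per cycle is
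$$O(\epsilon N^2+\epsilon NFQ). \tag{8}$$

The point with $a_i=v_t$ and $\xi_i=b_i+s_iv_t$ lies in $\mathcal C_i$, and all walls vanish there. Comparing with this point gives, in stage $i$,
$$e_t\ge\epsilon(b_i-\zeta_i)_++\frac{\epsilon F}2|a_i-v_t|+\frac{\epsilon N^2}2\sum_j(\zeta_j-b_j)_+. \tag{9}$$
Write $D_t=|a_i(x_t)-v_t|$, where $i$ is the stage of round $t$.

### Step 3. The cost of one cap

Fix a cycle and a cap $i$. *Charge* to this cap all rounds of stage $i$, and all earlier rounds of the cycle with $x_t\in\mathcal C_i$. These earlier rounds have $D_t\ge1$. Each round is charged to at most two caps.

For $s\in\mathbb R$, define
$$H_t(s)=\max\Big(\{\tfrac14\}\cup\{\xi_i(x_\tau)-s\,a_i(x_\tau):\ \tau<t\text{ in this cycle},\ x_\tau\in\mathcal C_i\}\Big).$$
Put $\Delta_t=H_{t+1}-H_t$. Each $H_t$ is convex and $1$-Lipschitz. On $\Theta$ it takes values in $[\frac14,\frac98]$. Below, $|\cdot|$ applied to a set is Lebesgue measure.

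**Lemma 6.** Let $M\ge1$ and $\delta=1/(128M)$. Suppose that, for every sequence of plays and every initial segment $\mathcal T$ of the charged rounds,
$$\sum_{t\in\mathcal T}D_t\le\frac kF\quad\Longrightarrow\quad\sum_{t\in\mathcal T}\big|\{s\in\Theta:0<\Delta_t(s)\le\delta\}\big|\le M. \tag{10}$$
Then the expected regret charged to the cap is $\Omega(\epsilon\min\{k,N^2/M\})$.

*Proof.* Condition on the learner's randomness and on all wall parameters except this cycle's $(s,b)=(s_i,b_i)$. The remaining pair has density $16$ on its rectangle.

Consider the *reference game*, in which this wall is deleted. It is deterministic, and we compute $H_t$, $\Delta_t$ and $D_t$ in it. If $b\ge H_t(s)$, the real game agrees with it up to and including the play of round $t$. Let $\pi_t=\Pr(b\ge H_t(s))$. This equals $1$ at the start of the cycle and is nonincreasing.

Suppose first that $\pi\ge1/2$ at the end of stage $i$. With probability at least $1/4$, $b$ exceeds the final value of $H(s)$ by at least $1/16$. By (9), the stage then costs at least $\epsilon k/16$.

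Otherwise, let $\tau$ be the first round with $\pi_{\tau+1}<1/2$. Let $\mathcal T$ consist of the charged rounds up to $\tau$. Each of their plays occurs in the real game with probability at least $1/2$. If $\sum_{\mathcal T}D_t>k/F$, then (9) gives expected cost at least $\epsilon k/4$. We may thus assume the conclusion of (10).

The wall is first crossed in round $t$ exactly when $H_t(s)\le b<H_{t+1}(s)$. The overshoot is then $H_{t+1}(s)-b$. A crossing by round $\tau$ has probability greater than $1/2$. We exclude two kinds of crossings.

- Crossings with $\Delta_t(s)\le\delta$ have probability at most $16\delta M=1/8$.
- Consider crossings with $\Delta_t(s)>\delta$ and overshoot below $\delta/8$. For each $s$, at most $(\frac14+\frac\delta8)/\delta$ rounds can produce one. Their probability is at most $4(\frac14+\frac\delta8)/8\le3/16$.

With probability at least $3/16$, the overshoot is therefore at least $\delta/8$. By (9), it costs at least $\epsilon N^2\delta/16$. ∎

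If $Nk\le T$ and (10) holds for every cap, summing over caps and cycles gives
$$\mathbb E\,\mathrm{Reg}_T=\Omega\Big(T\epsilon\min\Big\{1,\frac{N^2}{Mk}\Big\}\Big). \tag{11}$$

### Step 4. An adaptive valley: proof of Theorem 2

Let $q\ge2$ be the largest power of two with $q^{25}\le T/V$. Set
$$F=q^2,\qquad N=q^6,\qquad k=q^7,\qquad J=\log_2(F/2).$$

**The valley rule.** During stage $i$, define
$$\phi_t(a)=\min_{s\in\Theta}\big(H_t(s)+sa\big),\qquad m_t(j)=F\Big(2\phi_t(\tfrac jF)-\phi_t(\tfrac{j-1}F)-\phi_t(\tfrac{j+1}F)\Big).$$
The function $\phi_t$ is the upper boundary of the explored hull, and $m_t$ measures its curvature. Since $\phi_t$ is concave with slopes in $\Theta$, we have $m_t\ge0$ and $\sum_jm_t(j)\le1/4$. For each $a$, the value $\phi_t(a)$ is nondecreasing in $t$ and rises by at most $1$. Hence
$$\sum_t|m_{t+1}(j)-m_t(j)|\le4F\qquad\text{for every }j.$$

For $l\in\{0,\dots,F/2-1\}$, put
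$$\Psi_t(l)=\sum_{|j|\le F}\frac{m_t(j)}{1+|j-l|}.$$
These functions have mean at most $A=C_1J/F$, for an absolute constant $C_1$. Their total $\ell_1$-variation is $O(F^2J)$.

Choose $l_t$ by Lemma 3, and set $v_t=l_t/F$. For every sequence of plays, the valley travels $Q=O(F^2J^2)$ per stage, and
$$m_t(j)\le2A(1+|j-l_t|)\qquad(|j|\le F). \tag{12}$$

**Verification of (10).** Let $\delta\le F^{-2}$. Consider a round of stage $i$ whose play lies in $\mathcal C_i$ and has coordinates $(a,\xi)$. Suppose that $S=\{s\in\Theta:\Delta_t(s)>0\}$ is nonempty. Then $S$ is an interval, $\Delta_t$ is concave on it, and its maximum there is $\rho=\xi-\phi_t(a)$.

For $s\in S$,
$$\phi_t(a\pm1/F)\le H_t(s)+s(a\pm1/F)<\phi_t(a)+\rho\pm s/F.$$
These two inequalities bound $s$ from both sides. They give $|S|\le\kappa+2F\rho$, where
$$\kappa=F\big(2\phi_t(a)-\phi_t(a-1/F)-\phi_t(a+1/F)\big).$$
With $j=\lfloor Fa\rfloor$, concavity and (12) give
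$$\kappa\le m_t(j)+m_t(j+1)=O(J)(1/F+D_t).$$

By concavity of $\Delta_t$, the part of $S$ on which $\Delta_t\le\delta$ has measure at most
$$\min\{1,\delta/\rho\}\,|S|\le\kappa+2F\delta=O(J)(1/F+D_t).$$
A charged round before stage $i$ contributes at most $|\Theta|\le D_t$. So (10) holds with $M=C_2Jk/F$, for a large absolute constant $C_2$. The resulting $\delta=1/(128M)$ is indeed at most $F^{-2}$, because $k\ge F^3$.

**Conclusion.** Since $F^3=N$, (8) bounds the total variation by $O(T\epsilon J^2/q)$. Take $\epsilon=c_0qV/(TJ^2)$, with a small absolute constant $c_0$. Then (VB) holds on every play, and $\epsilon\le c_0q^{-24}=c_0N^{-4}$.

We have $Nk=q^{13}\le T$ and $N^2/(Mk)=1/(C_2J)$. By (11),
$$\mathbb E\,\mathrm{Reg}_T=\Omega(qV/J^3)=\Omega\big(V^{24/25}T^{1/25}/\log^3(T/V)\big).$$
If the learner is deterministic, fix wall parameters that attain at least this expectation. The interaction is then determined and yields a fixed loss sequence. ∎

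### Step 5. A periodic valley: proof of Theorem 3

Let $q\ge2$ be the largest power of two with $q^{33}\le T/V$. Set
$$F=q^4,\qquad N=q^8,\qquad k=q^9.$$
Split each stage into $p=q^4$ *sweeps* of $m=q^5$ rounds. In each sweep, $v_t$ takes the values $0,\frac1{2m},\dots,\frac{m-1}{2m}$ in order. This adversary is oblivious, and $Q\le p$.

We verify (10) with $M=O(q^7)$. Under its hypothesis, at most $k/\sqrt F=q^7$ rounds of $\mathcal T$ have $D_t>F^{-1/2}$. Each contributes at most $1/4$. All other rounds of $\mathcal T$ belong to stage $i$.

Fix a sweep. Let $H$ be the function $H_t$ at its end, and let $\Delta$ be the total increase during the sweep. Put $\lambda=p^{-1/2}$. A play $(a,\xi)$ of the sweep with $\Delta_t(s)>0$ satisfies
$$\xi-sa>H(s)-\Delta(s),\qquad \xi-(s\pm\lambda)a\le H(s\pm\lambda).$$
So $a$ lies in an interval, determined by $s$, of length
$$w(s)=\frac{H(s+\lambda)+H(s-\lambda)-2H(s)+2\Delta(s)}{\lambda}.$$
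The valley is within $F^{-1/2}$ of this interval in at most $2m(w(s)+2F^{-1/2})+1$ rounds of the sweep.

Since $H$ is convex and $1$-Lipschitz, its second difference with step $\lambda$ integrates to at most $2\lambda^2$. Hence
$$\int_\Theta w\le2\lambda+\frac2\lambda\int_\Theta\Delta.$$
Over all sweeps, the integrals $\int_\Theta\Delta$ sum to at most $1/4$. The remaining rounds therefore contribute
$$O\big(mp\lambda+m/\lambda+k/\sqrt F+p\big)=O(q^7),$$
which proves (10).

Since $FQ\le N$, (8) bounds the total variation by $O(T\epsilon/q)$. Take $\epsilon=c_0qV/T$, with a small absolute constant $c_0$. Then (VB) holds, and $\epsilon\le c_0q^{-32}=c_0N^{-4}$. We have $Nk=q^{17}\le T$ and $N^2/(Mk)=\Omega(1)$. By (11),
$$\mathbb E\,\mathrm{Reg}_T=\Omega(qV)=\Omega\big(V^{32/33}T^{1/33}\big).$$
Fixing wall parameters that attain at least this expectation gives the required loss sequence. ∎
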